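# The Exact Price of Protection in Online Learning with Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A best-of-three-worlds learner must be robust to adversarial losses, fast on stochastic losses, and safe relative to a baseline $\mu^c$. The COMPASS-Hedge algorithm of Hu, Cai and Vlatakis-Gkaragkounis achieves all three with $A$ experts, paying a factor $\log^2T$ in each. We determine the true price, including its leading constant. Suppose the regret to the baseline may not exceed $B(t)$ at time $t$, and put

$$b(t)=\max\Big\{0,\ln\frac{\sqrt t}{B(t)}\Big\},\qquad \Lambda(t)=\sqrt{b(t)}+\sqrt{b(t)+\ln A},\qquad \kappa=1-\min_j\mu^c(j).$$

We give one anytime algorithm that has *i)* regret at most $B(T)$ to the baseline on every sequence; *ii)* regret at most $\kappa\Lambda(T)\sqrt{T/2}$ to the best expert on every sequence; and *iii)* pseudo-regret at most $\kappa\Lambda(\Delta^{-2})^2/(2\Delta)$ on stochastic losses with gap $\Delta$. The last two hold up to lower-order terms.

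The constant in *ii)* is optimal for every baseline. The constant in *iii)* is optimal when one of $\ln A$ and $b(\Delta^{-2})$ dominates the other, and is otherwise within a factor $2.62$. For the finer criterion of lenient regret it is optimal in all these regimes.

## 1 Introduction

In prediction with expert advice, a learner picks a distribution $\mu^t$ over $A$ experts and then sees a loss vector $c^t\in[0,1]^A$. Its regret to a fixed distribution $\mu$ is

$$R_T(\mu)=\sum_{t=1}^T\langle c^t,\mu^t-\mu\rangle .$$

Against an adversary, the optimal regret is asymptotically $\sqrt{(T/2)\ln A}$ [19]. On i.i.d. losses with gap $\Delta$, the optimal pseudo-regret has order $\ln A/\Delta$ [8]. A learner that replaces an existing policy $\mu^c$ faces a third requirement.

> **Baseline safety.** At every time $T$, the regret $R_T(\mu^c)$ stays below a prescribed budget $B(T)$.

Hu, Cai and Vlatakis-Gkaragkounis [1, Theorem 4.1] meet the three requirements up to factors $\log^2T$. They assume an adversary of limited adaptivity and, in the stochastic case, a unique best expert. They ask whether the logarithms are inherent and whether the assumptions can be dropped. Their later paper [2] notes that the classical lower bound [3] does not determine the necessary overhead. We study the quantitative question:

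> *Exactly how much regret does a safety budget cost, and can one algorithm pay no more than that in either world?*

**The known landscape.**

- **Adversarial + Safety.** The order of the trade-off is known [3, 4]. Exact descriptions are available for two experts [5, 6].
- **Adversarial + Stochastic.** Hedge with a decreasing step size has the optimal order in both worlds [8], but protects no baseline.
- **All three.** Upper bounds are given in [1]. We know of no lower bound on the stochastic cost of safety under full information.

**Technical bottleneck: two levels lose a constant.** The usual design runs an ordinary learner and then decides how much to trust it over the baseline. Even if both levels are optimal, adding their bounds gives $(2\sqrt b+\sqrt{\ln A})\sqrt{T/2}$. This exceeds $\Lambda\sqrt{T/2}$ by a factor of up to $5/4$, and it misses the factor $\kappa$.

**Our contributions.** We introduce BARTER (**B**aseline-**A**nchored **R**ebalancing by **T**rading at an **E**quilibrium **R**ate). It uses no restarts and needs neither assumption of [1]. With $B\equiv1$ it improves all three bounds of [1] at once. We also prove lower bounds for every baseline and budget. For fixed $A$ and a constant or polylogarithmic budget, the optimal adversarial and stochastic regrets are

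$$(\kappa+o(1))\sqrt{T\ln T}\qquad\text{and}\qquad(2\kappa+o(1))\frac{\ln(1/\Delta)}{\Delta},$$

and BARTER attains both.

| | Baseline | Adversarial | Stochastic |
|---|---|---|---|
| Even-Dar et al. [3] | $O(1)$ | $\tilde O(\sqrt T)$ | no fast rate |
| Mourtada–Gaïffas [8] | no protection | $\sqrt{T\ln A}$ | $O(\ln A/\Delta)$ |
| COMPASS-Hedge [1] | $O(\ln^2T)$ | $O(\sqrt{T\ln A}\,\ln^2T)$ | $O(\ln A\,\ln^2T/\Delta)$ |
| **BARTER** | $B(T)$ | $\kappa\Lambda\sqrt{T/2}$ | $\kappa\Lambda^2/(2\Delta)$ |
| **Lower bound** | $B(T)$ | $\kappa\Lambda\sqrt{T/2}$ | $\kappa\max\{\ln A,4b\}/(2\Delta)$ |

*Table 1. The last two rows show leading terms. There, $b$ and $\Lambda$ are evaluated at $T$ in the adversarial column and at $\Delta^{-2}$ in the stochastic column.*

**Technical innovation.** The results rest on three ideas.

1. **Selling and buying are separate bets.** Taking weight away from the baseline costs $\sqrt{Tb/2}$. Placing it on one of $A$ experts costs $\sqrt{T(b+\ln A)/2}$. A single clearing price couples the two at no further cost.
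2. **One potential serves the whole budget schedule.** We build a mixture of learning rates from the function $B$. It gives the optimal leading constant at all horizons simultaneously.
3. **The hard instance has a common factor.** The candidate experts are all partly anticorrelated with the baseline. The correlation is chosen so that finding the best candidate takes as long as earning enough to leave the baseline.

## 2 Related work

**Regret and best of both worlds.** Second-order regret bounds imply fast stochastic rates [9, 10]. Our stochastic analysis instead follows Mourtada and Gaïffas [8]: we use the adversarial bound up to a critical time and concentration afterwards. Lenient regret, which ignores nearly optimal arms, is due to Merlis and Mannor [17].

**Bicriteria measures and baseline safety.** Even-Dar et al. [3] introduced the problem and showed that constant regret to the average forces regret $\Omega(\sqrt{T\log T})$ to the best expert. Kapralov and Panigrahy [4] obtained the optimal order of the trade-off. Koolen [5] and Andoni and Panigrahy [6] solved two-expert versions exactly. Bandit versions appear in [2, 18].

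Sani, Neu and Lazaric [7] wrap any learner so that it has constant regret to a benchmark. Combining wrappers such as [7, 13] with second-order bounds is a natural route to the orders in Corollary 4.3(i), and we do not claim those orders as new. Our contribution is the exact constants for general $(A,\mu^c,B)$, their simultaneous attainment, and the lower bounds.

**Borrowed tools.** Our one-step inequality is that of Prod [16], and [1, Appendix B] proposes Prod-style updates for this problem. Mixing over learning rates with a density like $1/(\eta\ln^2\eta)$ comes from [10, 11]. The duality between wealth and regret, and the use of one bettor per expert, come from parameter-free learning [12, 13]. For $B(t)=\sqrt t$ our scalar potential is a variant of the erfi potential of [6, 14, 15]. Zhang, Cutkosky and Paschalidis [14] used that potential to obtain the optimal leading constant in unconstrained learning.

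## 3 Preliminaries and problem setup

**Notation.** There are $A\ge2$ experts, also called arms. We write $\mu(S)=\sum_{j\in S}\mu(j)$ and $x_+=\max\{x,0\}$. The history after round $t$ is $\mathcal F_t$. We work with the centred gains

$$g^t(j)=1-2c^t(j)\in[-1,1],\qquad G^t=g^1+\dots+g^t .$$

The letter $C$ and the constants hidden in $O(\cdot)$ are universal.

### 3.1 Performance metrics

**Definition 3.1 (Safety).** A possibly randomized learner is *$B$-safe at $T$* if $\mathbb E R_T(\mu^c)\le B(T)$ for every fixed loss sequence.

The lower bounds assume only this weak form. Our algorithm is deterministic, so its safety and adversarial bounds hold against arbitrary adaptive adversaries.

**Definition 3.2 (Pseudo-regret).** $\mathcal R_{\rm pseudo}(T)=\max_\mu\mathbb E R_T(\mu)$.

### 3.2 Model assumptions

**Assumption B (Budget schedule).** The function $B:[1,\infty)\to(0,\infty)$ is nondecreasing, and $B(t)/\sqrt t$ is nonincreasing.

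This is assumed throughout. It covers all positive multiples of $t^\nu$ for $0\le\nu\le\frac12$, and of $(2p+\ln t)^p$ for $p>0$. Let $b,\Lambda,\kappa$ be as in the abstract, and set $\bar B(t)=\min\{B(t),\sqrt t\}=\sqrt t\,e^{-b(t)}$. Then $\kappa\in[\frac12,1]$, $\Lambda\ge\sqrt{\ln2}$, and

$$0\le b(t')-b(t)\le\tfrac12\ln(t'/t)\qquad(t'\ge t\ge1).\tag{1}$$

For $d\in(0,1]$, write

$$b_d=b(d^{-2}),\qquad\Lambda_d=\Lambda(d^{-2}),\qquad\varepsilon_d=d+\Lambda_d^{-1/2}.$$

**Assumption S (Fixed gaps).** There are an arm $a^\star$ and numbers $\Delta_j\ge0$ such that $\mathbb E[c^t(j)-c^t(a^\star)\mid\mathcal F_{t-1}]=\Delta_j$ for all $t$ and $j$.

Every i.i.d. environment satisfies S, and several arms may be optimal. Let $\Delta$ be the smallest positive gap; if there is none, the pseudo-regret is zero. Put $D_u=\{j:\Delta_j\ge u\}$. The *lenient regret* at level $d$ is

$$\mathcal R_{\ge d}(T)=\sum_{t\le T}\sum_{j\in D_d}\Delta_j\,\mathbb E\mu^t(j)=\sum_{t\le T}\Big(d\,\mathbb E\mu^t(D_d)+\int_d^1\mathbb E\mu^t(D_u)\,du\Big).\tag{2}$$

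It is nondecreasing in $T$ and at most $\mathcal R_{\rm pseudo}(T)$, with equality for $d=\Delta$.

## 4 Our results

### 4.1 Algorithm description and intuition

For $\eta\in(0,1)$, let

$$\omega(\eta)=-\eta-\ln(1-\eta),\qquad h(\eta)=\frac{e^{-b(\eta^{-2})}}{(1+b(\eta^{-2}))^2}.$$

The function $h$ is nondecreasing, with values in $(0,1]$. For integers $t\ge0$, define

$$\phi_t(y)=\frac13\int_0^1\big(\cosh(\eta y)e^{-t\omega(\eta)}-1\big)\frac{h(\eta)}{\eta^2}\,d\eta,\qquad f_t(y)=\phi_t'(y)=\frac13\int_0^1\frac{\sinh(\eta y)}{\eta}\,e^{-t\omega(\eta)}h(\eta)\,d\eta .$$

Both integrands are bounded in $\eta$. The potential $\phi_t$ is even and convex, and $f_t$ is an odd increasing bijection of $\mathbb R$.

> **Algorithm 1: BARTER.** Input: baseline $\mu^c$ and budget schedule $B$. Set $G^0=0$. For $t=0,1,2,\dots$:
>
> 1. For a price $\lambda$, define the purchases and the fractions sold:
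> $$z_j=f_t\big((G^t(j)-\lambda)_+\big),\qquad s_j=\min\big\{1,\ f_t\big((\lambda-G^t(j))_+\big)\big\}.$$
> 2. Find $\lambda_t\in[\min_jG^t(j),\max_jG^t(j)]$ at which $\frac1A\sum_jz_j=\sum_j\mu^c(j)s_j$. Call the resulting vectors $z^t$ and $s^t$.
> 3. Play $\mu^{t+1}(j)=\mu^c(j)(1-s^t_j)+z^t_j/A$ and observe $c^{t+1}$.

In step 2, the difference of the two sides is continuous and strictly decreasing on the given interval. It is nonnegative at the left end and nonpositive at the right end. So $\lambda_t$ exists, is unique, and can be located by bisection. The play $\mu^{t+1}$ is a probability vector. In particular $z_j^t\le A$, so

$$G^t(j)-\lambda_t\le f_t^{-1}(A)\qquad\text{for all }j.\tag{3}$$

**Intuition.** The learner starts from the baseline's holdings. It sells arms whose cumulative gain is below the price and buys arms whose gain is above it. An arm is sold completely when it trails the price by $f_t^{-1}(1)$, and no arm leads the price by more than $f_t^{-1}(A)$. Both worlds are governed by the *spread*

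$$H_t=\tfrac12\big(f_t^{-1}(1)+f_t^{-1}(A)\big).$$

### 4.2 Main results

**Theorem 4.1 (Three-world guarantee).** *For every baseline $\mu^c$ and every $T\ge1$, BARTER satisfies the following.*

- ***Safety.** On every loss sequence, $R_T(\mu^c)\le B(T)$.*
- ***Adversarial regret.** On every loss sequence,*
$$\max_\mu R_T(\mu)\le\kappa\Lambda(T)\sqrt{T/2}+7\sqrt T+\tfrac12(\Lambda(T)+8)^2 .$$
- ***Stochastic regret.** Under Assumption S, for every $d\in(0,1]$,*
$$\mathcal R_{\ge d}(T)\le(1+C\varepsilon_d)\,\frac{\kappa\Lambda_d^2}{2d}.$$
*Taking $d=\Delta$ bounds $\mathcal R_{\rm pseudo}(T)$.*

**Theorem 4.2 (Lower bounds).** *Fix any baseline $\mu^c$ and any learner.*

*(i) If the learner is $B$-safe at $T$, then in some i.i.d. environment*
$$\mathcal R_{\rm pseudo}(T)\ge\kappa\Lambda(T)\sqrt{T/2}-16\sqrt T-\Lambda(T)^2 .$$

*(ii) If it is $B$-safe at all horizons and $d\in(0,1]$, then in some i.i.d. environment*
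$$\sup_T\mathcal R_{\ge d}(T)\ge(1-C\varepsilon_d)\,\frac{\kappa\Lambda_d^2}{2d}.$$

*(iii) If it is $B$-safe at all horizons and $\Delta\in(0,1]$, then in some i.i.d. environment with a unique best arm and all other gaps equal to $\Delta$,*
$$\sup_T\mathcal R_{\rm pseudo}(T)\ge(1-C\varepsilon_\Delta)\,\frac{\kappa\max\{\ln A,\,4b_\Delta\}}{2\Delta}.$$

**Remark (What is matched).** The adversarial bounds have ratio tending to $1$ whenever $1\ll\Lambda(T)\ll\sqrt T$, although the lower bound lets the learner know $T$. The lenient bounds have ratio tending to $1$ whenever $\varepsilon_d\to0$. For pseudo-regret, note that

$$\Lambda_\Delta^2\le\tfrac{3+\sqrt5}{2}\max\{\ln A,4b_\Delta\}.$$

So as $\varepsilon_\Delta\to0$ the ratio is eventually below $2.62$. It tends to $1$ if, in addition, $b_\Delta/\ln A$ tends to $0$ or $\infty$.

**Corollary 4.3 (The price of protection).**

*(i) With $B\equiv1$, BARTER has baseline regret at most $1$ and adversarial regret $O(\sqrt{T\ln(AT)})$. Under S, its pseudo-regret is $O(\ln(A\min\{T,1/\Delta\})/\Delta)$.*

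*(ii) Fix $A$, $\mu^c$ and a schedule $B(t)=t^{\nu+o(1)}$ with $0\le\nu<\frac12$. Among learners that are $B$-safe at all horizons, the minimax adversarial regret as $T\to\infty$, and the minimax value of $\sup_T\mathcal R_{\rm pseudo}(T)$ at gap $\Delta\to0$, are respectively*

$$(1+o(1))\,\kappa\sqrt{(1-2\nu)\,T\ln T}\qquad\text{and}\qquad(1+o(1))\,2\kappa(1-2\nu)\frac{\ln(1/\Delta)}{\Delta}.$$

*BARTER attains both.*

*Proof.* For (i), substitute $b(t)=\frac12\ln t$ in Theorem 4.1 and use also $R_T(\mu)\le T$. For (ii), substitute $b(t)=(\frac12-\nu+o(1))\ln t$ and $\Lambda(t)^2=(4+o(1))b(t)$ in both theorems. ∎

Thus the $\log^2T$ factors of [1] are avoidable. The overheads $\sqrt{\ln T}$ and $\ln(1/\Delta)$ are not, even with a polylogarithmic budget. The stochastic overhead, however, involves only the gaps of arms that the baseline uses.

**Proposition 4.4.** *Under S, let $\Delta^c$ be the smallest positive gap in the support of $\mu^c$. Then BARTER has*

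$$\mathcal R_{\rm pseudo}(T)=O\Big(\frac{\ln A}{\Delta}+\frac{b_{\Delta^c}}{\Delta^c}\Big).$$

*The second term is absent if the support contains only optimal arms.*

### 4.3 Analysis and proof sketch

The argument has four steps. Complete proofs are in the appendices.

**Step 1: The scalar potential.**

**Lemma 4.5.** *Let $y\in\mathbb R$. Part (a) holds for integers $t\ge0$, and the other parts for integers $t\ge1$.*

- *(a) $\phi_{t+1}(y+g)\le\phi_t(y)+gf_t(y)$ for $|g|\le1$.*
- *(b) $\phi_t(y)\ge-\bar B(t)$.*
- *(c) For $x\ge1$, $f_t^{-1}(x)\le\sqrt{2t}\,w+w^2$, where $w=\sqrt{b(t)+\ln x}+4$.*
- *(d) $f_t'(y)\le t^{-1/2}e^{y^2/(2t)}$.*

*Implication:* part (c) with $x=1$ and $x=A$ gives

$$H_t\le(\Lambda(t)+8)\sqrt{t/2}+\tfrac12(\Lambda(t)+8)^2.\tag{4}$$

**Step 2: Regret is at most the budget plus the spread.**

**Lemma 4.6.** *For every loss sequence, every $T\ge1$ and every $\mu$,*
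$$R_T(\mu)\le\bar B(T)+\tfrac12\|\mu-\mu^c\|_1\,H_T .$$

**Step 3: Arms that trail by more than the spread are dropped.**

**Lemma 4.7.** *Assume S. If $t\ge1$ and $y:=ut-H_t\ge\sqrt t$, then $\mathbb E\mu^{t+1}(D_u)\le3e^{-y^2/(2t)}$.*

*Implication:* arms with gap at least $d$ matter only until $dt\approx H_t$, that is, until $t\approx\Lambda_d^2/(2d^2)$. Up to that time we use Lemma 4.6.

**Step 4: No safe learner leaves the baseline sooner.**

**Lemma 4.8.** *Let a learner be $B$-safe at $n$. Take a set $S$ of $m\ge1$ arms and $\beta\in[0,b(n)]$ such that $\ell:=\beta+\ln m>0$. Take $\gamma\in(0,\frac12)$ with*

$$n\gamma^2\le2\ell(1-2\gamma),\tag{5}$$

*and set $\rho=\sqrt{\beta/\ell}$ and $d=(1+\rho)\gamma/2$. There are i.i.d. environments $(P_i)_{i\in S}$ in which arm $i$ is optimal, the other arms of $S$ have gap $(1-\rho)d$, and the arms outside $S$ have gap $d$. On average over $i\in S$:*

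- *(a) $\mathcal R_{\rm pseudo}(n)\ge(1-\mu^c(S))\,dn-13\sqrt n$;*
- *(b) if $\rho>0$, then $\mathcal R_{\ge d}(n)\ge(1-\mu^c(S))\,dn-14\sqrt n/\rho$.*

## 5 Future work

One constant remains undetermined: that of the pseudo-regret at gap $\Delta$ when $\ln A$ and $b_\Delta$ have the same order. The instance that is extremal for lenient regret has two different gaps, so it does not settle this case. Also, our stochastic bounds are optimal in the worst case over distributions with a given gap. Constants that depend on the covariance of the losses would need a different analysis.

## Appendix A. Proofs of the upper bounds

### A.1 Properties of the potential (Lemma 4.5)

> **Proof strategy.** The factor $(1+b)^{-2}$ in $h$ makes the budgets of all time scales summable. It costs only an additive constant in $w$.

Since $\omega(\eta)=\sum_{k\ge2}\eta^k/k$, we have

$$\frac{\eta^2}{2}\le\omega(\eta)\le\frac{\eta^2}{2(1-\eta)}.$$

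**(a)** For $|u|\le\eta$, the power series gives $u-\ln(1+u)\le\omega(\eta)$, that is, $e^{u-\omega(\eta)}\le1+u$. Taking $u=\pm\eta g$ yields

$$\cosh(\eta(y+g))\,e^{-\omega(\eta)}\le\cosh(\eta y)+\eta g\sinh(\eta y).$$

Multiply by $e^{-t\omega(\eta)}$, subtract $1$, and integrate against $h(\eta)/(3\eta^2)$.

**(b)** The minimum of $\phi_t$ is at $0$. We have $e^{-\omega(\eta)}=(1-\eta)e^\eta\ge1-\eta^2$, so $1-e^{-t\omega(\eta)}\le\min\{1,t\eta^2\}$. Hence

$$-3\phi_t(0)\le t\int_0^{t^{-1/2}}h(\eta)\,d\eta+\int_{t^{-1/2}}^1\frac{h(\eta)}{\eta^2}\,d\eta .$$

The first term is at most $\sqrt t\,h(t^{-1/2})\le\bar B(t)$.

In the second term put $\eta=e^{-k}$, $K=\frac12\ln t$ and $\tilde b(k)=b(e^{2k})$. By (1), $\tilde b$ is Lipschitz with $0\le\tilde b'\le1$ almost everywhere. Also $e^{k-\tilde b(k)}=\bar B(e^{2k})\le\bar B(t)$ for $k\le K$. Splitting $1=(1-\tilde b')+\tilde b'$, the second term is

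$$\int_0^K\frac{e^{k-\tilde b}}{(1+\tilde b)^2}\,dk\le\int_0^K(1-\tilde b')e^{k-\tilde b}\,dk+\bar B(t)\int_0^K\frac{\tilde b'}{(1+\tilde b)^2}\,dk\le2\bar B(t).$$

**(c)** Let $q=w\sqrt{2/t}$, $\eta_*=q/(1+q)$ and $y=\sqrt{2t}\,w+w^2=t(q+q^2/2)$. The function $F(\eta)=\eta y-t\omega(\eta)$ is concave, with $F(0)=0$ and

$$F(\eta_*)\ge\eta_*y-\frac{t\eta_*^2}{2(1-\eta_*)}=\frac{tq^2}{2}=w^2 .$$

So $F\ge w^2-1$ on $J=[(1-w^{-2})\eta_*,\eta_*]$. As $w\ge4$, every $\eta\in J$ has $\eta y\ge1$, and therefore $\sinh(\eta y)\ge e^{\eta y}/3$.

Every $\eta\in J$ also has $1/\eta\le\frac{16}{15}(1+1/q)\le e\sqrt t$. By (1), $b(\eta^{-2})\le b(t)+1$. Since $2+b(t)\le w^2$, we get $h(\eta)\ge e^{-b(t)-1}w^{-4}$.

Finally, $\int_Jd\eta/\eta\ge w^{-2}$ and $(w-4)^2=b(t)+\ln x$. Together these give

$$f_t(y)\ge\frac{e^{w^2-b(t)-2}}{9w^6}=x\,\frac{e^{8w-18}}{9w^6}\ge x,$$

because the last fraction exceeds $1$ at $w=4$ and increases for $w\ge4$.

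**(d)** Using $h\le1$ and $\omega(\eta)\ge\eta^2/2$,

$$f_t'(y)\le\frac13\int_0^\infty\cosh(\eta y)e^{-t\eta^2/2}\,d\eta=\frac13\sqrt{\frac{\pi}{2t}}\,e^{y^2/(2t)}.\qquad∎$$

### A.2 The pathwise regret bound (Lemma 4.6)

> **Proof strategy.** BARTER follows the regularized leader over balanced trades. Subtracting the price from all gains leaves the value of a balanced trade unchanged. This splits the analysis into $2A$ scalar inequalities.

For $x\ge0$, let $\psi_t(x)=\sup_y\{xy-\phi_t(y)\}$. The supremum is attained at $y=f_t^{-1}(x)$.

**Step 1: A scalar inequality.** Let $I$ be $[0,\infty)$ or $[0,1]$, and let $\theta\in\mathbb R$. Let $x$ be the point of $I$ nearest to $f_t(\theta)$, and let $y=f_t^{-1}(x)$. Since $f_t$ is increasing, $(x'-x)(\theta-y)\le0$ for all $x'\in I$. For $|g|\le1$, Lemma 4.5(a) gives

$$\begin{aligned}x'(\theta+g)-\psi_{t+1}(x')&\le\phi_{t+1}(y+g)+x'(\theta-y)\\&\le\phi_t(y)+gx+x(\theta-y)\\&=x\theta-\psi_t(x)+gx.\end{aligned}\tag{6}$$

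**Step 2: Summing over arms.** Call $(z,s)\in[0,\infty)^A\times[0,1]^A$ *balanced* if $\frac1A\sum_jz_j=\sum_j\mu^c(j)s_j$. For balanced pairs define

$$V_t(z,s)=\frac1A\sum_j\big(z_jG^t(j)-\psi_t(z_j)\big)+\sum_j\mu^c(j)\big(-s_jG^t(j)-\psi_t(s_j)\big).$$

This value does not change if one constant is subtracted from all $G^t(j)$.

Apply (6) to each purchase, with $I=[0,\infty)$, $\theta=G^t(j)-\lambda_t$ and $g=g^{t+1}(j)$; then $x=z^t_j$. Apply it to each sale, with $I=[0,1]$ and the signs of $\theta$ and $g$ reversed; then $x=s_j^t$. Summing with weights $1/A$ and $\mu^c(j)$ gives, for every balanced $(z,s)$,

$$V_{t+1}(z,s)\le V_t(z^t,s^t)+\langle g^{t+1},\mu^{t+1}-\mu^c\rangle .$$

We have $z^0=s^0=0$ and $\psi_0(0)=0$, so $V_0(z^0,s^0)=0$. By induction,

$$V_T(z,s)\le\sum_{t\le T}\langle g^t,\mu^t-\mu^c\rangle.$$

**Step 3: The comparator's trade.** Given $\mu$, take $z_j=A(\mu(j)-\mu^c(j))_+\le A$, and take $s_j\in[0,1]$ with $\mu^c(j)s_j=(\mu^c(j)-\mu(j))_+$. This pair is balanced, with both sums equal to $\frac12\|\mu-\mu^c\|_1$. Step 2 becomes

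$$2R_T(\mu)=\sum_{t\le T}\langle g^t,\mu-\mu^t\rangle\le\frac1A\sum_j\psi_T(z_j)+\sum_j\mu^c(j)\psi_T(s_j).$$

By Lemma 4.5(b), $\psi_T(x)\le xf_T^{-1}(x)+\bar B(T)$. The right side is therefore at most $2\bar B(T)+\frac12\|\mu-\mu^c\|_1\big(f_T^{-1}(A)+f_T^{-1}(1)\big)$. ∎

### A.3 The weight on suboptimal arms (Lemma 4.7)

> **Proof strategy.** The optimal arm bounds the price from below. We then average over the other arms, which avoids a union bound.

Let $Z_j=\sum_{r\le t}\big(g^r(j)-\mathbb E[g^r(j)\mid\mathcal F_{r-1}]\big)$. Its increments lie in predictable intervals of length $2$. The Azuma–Hoeffding inequality gives $\mathbb P(\pm Z_j\ge v)\le e^{-v^2/(2t)}$ for $v\ge0$.

By Assumption S, $G^t(a^\star)-G^t(j)=2\Delta_jt+Z_{a^\star}-Z_j$. Applying (3) to $a^\star$, we find for $j\in D_u$ that

$$\lambda_t-G^t(j)\ge2ut-f_t^{-1}(A)+Z_{a^\star}-Z_j=f_t^{-1}(1)+2y+Z_{a^\star}-Z_j .$$

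Suppose $Z_{a^\star}\ge-y$. Then $s^t_j=1$ unless $Z_j>y$, and $z^t_j\le f_t((Z_j-y)_+)$. Hence

$$\mathbb E\mu^{t+1}(D_u)\le\mathbb P(Z_{a^\star}<-y)+\sum_j\mu^c(j)\,\mathbb P(Z_j>y)+\frac1A\sum_j\mathbb Ef_t((Z_j-y)_+).$$

The first two terms are each at most $e^{-y^2/(2t)}$. So is the third, because $y\ge\sqrt t$ and Lemma 4.5(d) gives

$$\mathbb Ef_t((Z_j-y)_+)=\int_0^\infty f_t'(v)\,\mathbb P(Z_j>y+v)\,dv\le\frac{e^{-y^2/(2t)}}{\sqrt t}\int_0^\infty e^{-yv/t}\,dv=\frac{\sqrt t}{y}e^{-y^2/(2t)}.\qquad∎$$

### A.4 Proof of Theorem 4.1

> **Proof strategy.** The first two claims follow directly from Lemma 4.6. For the third, we find a time after which $dt$ exceeds the spread by a growing margin.

**Safety and adversarial regret.** For safety, take $\mu=\mu^c$ in Lemma 4.6. For general $\mu$, convexity gives $\frac12\|\mu-\mu^c\|_1\le\max_j(1-\mu^c(j))=\kappa$. Now use (4), $\bar B(T)\le\sqrt T$ and $1+8/\sqrt2<7$.

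**The critical time.** Put

$$\delta=\frac1{5\sqrt{\Lambda_d}}\le\frac14,\qquad N=\Lambda_d+8+\frac1\delta,\qquad x_0=\frac{(2^{-1/2}+d)N+1}{1-2\delta},\qquad\tau=\Big\lceil\frac{x_0^2}{d^2}\Big\rceil .$$

Then $x_0=(1+O(\varepsilon_d))\Lambda_d/\sqrt2$. Let $t\ge\tau$ and $x=d\sqrt t$, so that $x\ge x_0\ge\max\{1,N/\sqrt2\}$. By (1), $b(t)\le b_d+\ln x$. Since $2\sqrt{\ln x}\le2\sqrt x\le\delta x+1/\delta$,

$$M:=\Lambda(t)+8\le N+\delta x\le2x .$$

Let $y_t=dt-H_t$. By (4),

$$\frac{y_t}{\sqrt t}\ge x-\frac M{\sqrt2}-\frac{dM^2}{2x}\ge x-(2^{-1/2}+d)M\ge(1-2\delta)x-(2^{-1/2}+d)N\ge1+\frac{x-x_0}2.\tag{7}$$

**Rounds up to $\tau$.** By (7), $H_\tau\le d\tau$. Lemma 4.6 then gives

$$\mathcal R_{\ge d}(\tau)\le\mathcal R_{\rm pseudo}(\tau)\le\sqrt\tau+\kappa d\tau=\frac{\kappa x_0^2}{d}+O\Big(\frac{x_0}d\Big).$$

**Later rounds.** For $t\ge\tau$ we have $dt\ge y_t\ge\sqrt t$, so $1/y_t\le d$. Lemma 4.7 applies to every $u\ge d$, with $y=y_t+(u-d)t$. Round $t+1$ therefore contributes to (2) at most

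$$3e^{-y_t^2/(2t)}\Big(d+\int_0^\infty e^{-y_tv}\,dv\Big)\le6d\,e^{-(d\sqrt t-x_0)^2/8}.$$

This bound decreases in $t$. Its sum over $t\ge\tau$ is at most

$$6d+\frac{12}{d}\int_{x_0}^\infty xe^{-(x-x_0)^2/8}\,dx=O\Big(\frac{x_0}{d}\Big).$$

So $\mathcal R_{\ge d}(T)\le\kappa x_0^2/d+O(x_0/d)$ for all $T$. Since $\kappa\ge\frac12$, this is $(1+O(\varepsilon_d))\,\kappa\Lambda_d^2/(2d)$. ∎

### A.5 Proof of Proposition 4.4

> **Proof strategy.** Whatever the budget, purchases decay like exponential weights with rate of order $\sqrt{\ln A/t}$. We then sum as in [8].

By Theorem 4.1, arms with gap at least $\Delta^c$ contribute $O((\ln A+b_{\Delta^c})/\Delta^c)$. Every other suboptimal arm lies outside the support of $\mu^c$, so its weight is $z_j^t/A$.

Let $t\ge\ln A$, $\eta_0=\frac1{10}\sqrt{\ln A/t}$, $r=f_t^{-1}(A)$ and $0\le v\le r$. Split the integral defining $f_t(v)$ at $\eta_0$.

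- The range $\eta\ge\eta_0$ contributes at most $Ae^{-\eta_0(r-v)}$, because $\sinh(\eta v)\le e^{-\eta(r-v)}\sinh(\eta r)$.
- The range $\eta\le\eta_0$ contributes at most $e^{\eta_0v}h(\eta_0)$, because $\sinh(\eta v)/\eta$ and $h(\eta)$ are nondecreasing in $\eta$.

Lemma 4.5(c) with $x=A$ gives $\eta_0r\le w^2/4\le\frac12(b(t)+\ln A)+8$. By (1), $h(\eta_0)\le e^{-b(t)}\max\{1,\eta_0\sqrt t\}\le e^{-b(t)}\sqrt A$. Hence

$$f_t(v)\le(1+e^8)\,A\,e^{-\eta_0(r-v)}.$$

If $z_j^t>0$, take $v=G^t(j)-\lambda_t$ and use (3) for $j$ and for $a^\star$. This shows that

$$z_j^t/A\le C\exp\big(-\eta_0(G^t(a^\star)-G^t(j))\big).$$

For $j\in D_u$, Azuma–Hoeffding gives $G^t(a^\star)-G^t(j)\ge ut$ except with probability $e^{-u^2t/8}$. So for $u\in(0,1]$ and $t\ge400\ln A/u^2$,

$$\mathbb E\sum_{j\in D_u}\frac{z^t_j}{A}\le CAe^{-u\sqrt{t\ln A}/10}+Ae^{-u^2t/8}\le Ce^{-u\sqrt{t\ln A}/20}+e^{-u^2t/16}.$$

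For smaller $t$ the left side is at most $1$. Its sum over all $t$ is thus $O(\ln A/u^2)$. Integrating over $u$ as in (2), with $d=\Delta$, shows that all purchases together contribute $O(\ln A/\Delta)$. ∎

## Appendix B. Proofs of the lower bounds

### B.1 The hard instances (Lemma 4.8)

> **Proof strategy.** Under a fair reference law, the learner's lead over the baseline is a martingale bounded below, so it rarely reaches $\sqrt n$. A change of measure transfers this to the true law, except near the end of the horizon. A second estimate shows that the learner cannot locate the best arm much earlier either.

The environments below are oblivious, and all quantities of interest are linear in the plays. We may therefore average over the learner's internal randomness and assume it is deterministic.

**Step 1: Construction.** Under the reference law $Q$, rounds are i.i.d. Each round draws a uniform sign $\xi$ and signs $(Y_j)_{j\in S}$ of mean $\rho$, all independent. The gains are $g(j)=\xi Y_j$ for $j\in S$ and $g(j)=-\xi$ for $j\notin S$. All gains have mean zero.

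Put $U_j=\xi(Y_j-\rho)$. Given $\xi$, these variables are independent, with mean $0$, variance $1-\rho^2$, and $|U_j|\le2$. Let $P_i$ have the per-round density

$$(1+\rho\gamma\xi)(1+\gamma U_i)$$

with respect to $Q$. Under $P_i$ we have $\mathbb E\xi=\rho\gamma$, $\mathbb EU_i=\gamma(1-\rho^2)$, and $\mathbb EU_j=0$ for $j\ne i$. The mean gain is thus $\gamma$ for arm $i$, $\rho^2\gamma$ for the rest of $S$, and $-\rho\gamma$ outside $S$. Halving the differences gives the stated gaps. By (5),

$$\rho d\le\sqrt{2\beta/n},\qquad(1-\rho)d\le\sqrt{\ln m/(2n)}.\tag{8}$$

From now on, $\mathbb P$ and $\mathbb E$ refer to drawing $i$ uniformly from $S$ and then running $P_i$. The learner's lead $W_t=-R_t(\mu^c)$ has increments in $[-1,1]$, and

$$\mathbb E[W_{t+1}-W_t\mid i,\mathcal F_t]=\rho d\big(\mu^{t+1}(S)-\mu^c(S)\big)+(1-\rho)d\big(\mu^{t+1}(i)-\mu^c(i)\big).\tag{9}$$

**Step 2: Moments of the likelihood ratios.** Let

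$$L_t=\prod_{r\le t}(1+\rho\gamma\xi^r),\qquad M_t^j=\prod_{r\le t}(1+\gamma U_j^r),\qquad\bar M_t=\frac1m\sum_{j\in S}M^j_t,$$

and let $\boldsymbol\xi$ denote the sequence of common signs. For $\alpha\in(0,1]$ and $|u|\le2\gamma$, Taylor's theorem gives

$$(1+u)^{1+\alpha}\le1+(1+\alpha)u+\frac{\alpha(1+\alpha)u^2}{2(1-2\gamma)}.$$

With (5), $\rho^2\ell=\beta$ and $(1-\rho^2)\ell=\ln m$, this yields

$$\mathbb E_QL_t^{1+\alpha}\le e^{\alpha(1+\alpha)\beta t/n},\qquad\mathbb E_Q\big[(M^j_t)^{1+\alpha}\mid\boldsymbol\xi\big]\le m^{\alpha(1+\alpha)t/n}.\tag{10}$$

We also need a summation fact. Let $k\ge1$ and $\alpha=k^{-1/2}$. Suppose $p_0,\dots,p_{n-1}\in[0,1]$ satisfy

$$p_t^{1+\alpha}\le2\exp\big(\alpha k\,((1+\alpha)t/n-1)\big).\tag{11}$$

Then $p_t^2\le2e\cdot e^{-\sqrt k(n-t)/n}$, and summing a geometric series gives

$$\sqrt k\sum_{t<n}p_t\le2\sqrt{2e}\,n\le5n.\tag{12}$$

For $0\le k<1$, (12) holds for any $p_t\in[0,1]$. Condition (11) is automatic when $(1+\alpha)t>n$.

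**Step 3: The best arm is found late.** Take $k=\ln m$ and $p_t=\mathbb E\mu^{t+1}(i)$. Then

$$p_t=\frac1m\mathbb E_Q\Big[L_t\sum_{j\in S}M_t^j\mu^{t+1}(j)\Big]\le\frac1m\mathbb E_Q\Big[L_t\max_{j\in S}M_t^j\Big].$$

If $k\ge1$, Jensen's inequality and (10) give

$$\mathbb E_Q\big[\max_jM_t^j\mid\boldsymbol\xi\big]^{1+\alpha}\le m\cdot m^{\alpha(1+\alpha)t/n}.$$

Since $\mathbb E_QL_t=1$, condition (11) follows. By (8) and (12), for every $m$,

$$(1-\rho)d\sum_{t<n}\mathbb E\mu^{t+1}(i)\le5\sqrt{n/2}.\tag{13}$$

**Step 4: A large lead comes late.** Let $\sigma$ be the first $t\le n$ with $W_t\ge\sqrt n$, or $\infty$ if there is none. Under $Q$, the process $B(n)+W_t$ is a martingale. Its terminal value is nonnegative by safety, so the whole process is nonnegative. Ville's inequality gives

$$Q(\sigma\le n)\le\min\{1,B(n)/\sqrt n\}=e^{-b(n)}\le e^{-\beta}.$$

Take $k=\beta$ and $p_t=\mathbb P(\sigma\le t)=\mathbb E_Q[L_t\bar M_t\mathbf 1\{\sigma\le t\}]$. Suppose $k\ge1$ and $(1+\alpha)t\le n$, and fix $j\in S$. We have

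$$\bar M_t^\alpha\le\Big(\frac{M_t^j}{m}\Big)^\alpha+\Big(\frac1m\sum_{j'\ne j}M_t^{j'}\Big)^\alpha .$$

Given $\boldsymbol\xi$, the last term is independent of $M_t^j$ and has mean at most $1$ by Jensen's inequality. By symmetry and (10),

$$\mathbb E_Q[\bar M_t^{1+\alpha}\mid\boldsymbol\xi]=\mathbb E_Q[M_t^j\bar M_t^\alpha\mid\boldsymbol\xi]\le m^{-\alpha}m^{\alpha(1+\alpha)t/n}+1\le2 .$$

Hölder's inequality now gives

$$p_t^{1+\alpha}\le\mathbb E_Q[(L_t\bar M_t)^{1+\alpha}]\;Q(\sigma\le t)^\alpha\le2e^{\alpha(1+\alpha)\beta t/n-\alpha\beta},$$

which is (11). By (8) and (12), for every $\beta$,

$$\rho d\sum_{t<n}\mathbb P(\sigma\le t)\le5\sqrt{2n}.\tag{14}$$

**Step 5: Conclusion.** We have $W_{\sigma\wedge n}\le\sqrt n+1$. After time $\sigma$, bound the drift (9) by $\rho d+(1-\rho)d\,\mu^{t+1}(i)$. By (13) and (14),

$$\mathbb EW_n\le\sqrt n+1+5\sqrt{2n}+5\sqrt{n/2}\le13\sqrt n .$$

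The baseline's own pseudo-regret is at least $(1-\mu^c(S))dn$. Subtracting $\mathbb EW_n$ proves (a).

For (b), sum (9) over all rounds, and use $\mathbb E\mu^c(i)\le1/m$ and (8):

$$\rho d\sum_{t\le n}\mathbb E\big[\mu^t(S)-\mu^c(S)\big]\le13\sqrt n+\frac{(1-\rho)dn}{m}\le14\sqrt n .$$

The averaged lenient regret is $d\sum_{t\le n}\mathbb E[1-\mu^t(S)]$, so (b) follows. ∎

### B.2 Proof of Theorem 4.2

> **Proof strategy.** We hide the best arm among the baseline's lightest arms. The set is large enough to preserve $\Lambda$ and light enough to preserve $\kappa$.

Throughout, $S$ consists of the $m$ arms with the smallest baseline weights. Suppose $\Lambda=\sqrt b+\sqrt{b+\ln A}\ge1$, and put $m_\Lambda=\lceil A/\Lambda\rceil$. For $m\le m_\Lambda$,

$$1-\mu^c(S)\ge\kappa-\frac{m-1}{A-1}\ge\kappa-\frac2\Lambda.\tag{15}$$

Also $0\le\ln A-\ln m_\Lambda\le\ln\Lambda$ and $\sqrt{b+\ln A}\ge\Lambda/2$. Therefore

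$$\Lambda\ge\sqrt b+\sqrt{b+\ln m_\Lambda}\ge\Lambda-\frac{2\ln\Lambda}{\Lambda}\ge\Lambda-1.\tag{16}$$

For parameters $(m,\beta)$ in Lemma 4.8, write $\Lambda'=\sqrt\beta+\sqrt\ell=(1+\rho)\sqrt\ell$.

**Part (i).** Let $b=b(T)$ and $\Lambda=\Lambda(T)$. Pseudo-regret is nonnegative in i.i.d. environments, so we may assume $22\le\Lambda<\sqrt{T/2}$. Take $n=T$, $m=m_\Lambda$, $\beta=b$ and $\gamma=q(1-q)$, where $q=\sqrt{2\ell/T}\in(0,1)$. Condition (5) holds because $1-2\gamma\ge(1-q)^2$. By (16),

$$dT=\Lambda'\sqrt{T/2}-(1+\rho)\ell\ge(\Lambda-1)\sqrt{T/2}-\Lambda^2 .$$

By Lemma 4.8(a) and (15), some $P_i$ has

$$\mathcal R_{\rm pseudo}(T)\ge\kappa\Lambda\sqrt{T/2}-3\sqrt{T/2}-\Lambda^2-13\sqrt T,$$

which proves (i).

**Setup for (ii) and (iii).** Let $b=b_d$ and $\Lambda=\Lambda_d$, with $d=\Delta$ in part (iii). By enlarging $C$, we may assume that $\varepsilon_d$ is below any fixed universal constant. Every pair $(m,\beta)$ chosen below has $m\le m_\Lambda$, $\beta\le b$ and $\Lambda'\ge\Lambda/2$. Given such a pair, take

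$$\gamma=\frac{2d}{1+\rho},\qquad n=\Big\lfloor\frac{(1-4d)\Lambda'^2}{2d^2}\Big\rfloor .$$

Then (5) holds, since $\gamma\le2d$. Also $n\ge d^{-2}$, so $\beta\le b\le b(n)$ and Lemma 4.8 applies. Moreover,

$$dn=(1-O(\varepsilon_d))\frac{\Lambda'^2}{2d},\qquad\sqrt n=O\Big(\frac{dn}{\Lambda}\Big),\qquad\frac{\sqrt n}{\rho}=O\Big(\frac{dn}{\sqrt\beta}\Big)\ \text{ if }\beta>0.\tag{17}$$

**Part (ii).** Take $m=m_\Lambda$.

If $b\ge\Lambda$, take $\beta=b$. Then $\Lambda'\ge\Lambda-1$ and $\beta^{-1/2}\le\varepsilon_d$. The claim follows from Lemma 4.8(b), (15) and (17).

If $b<\Lambda$, take $\beta=0$. By (16), $\Lambda'\ge\Lambda-1-2\sqrt\Lambda$. Here $\rho=0$, so every suboptimal arm has gap $d$, and lenient regret equals pseudo-regret. The claim follows from Lemma 4.8(a), (15) and (17).

**Part (iii).** If $4b\ge\ln A$, take $(m,\beta)=(1,b)$, so that $\Lambda'^2=4b$. Otherwise take $(m,\beta)=(m_\Lambda,0)$, so that $\Lambda'^2\ge\ln A-\ln\Lambda$. Since $\max\{\ln A,4b\}\ge\Lambda^2/2.62$, in both cases

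$$\Lambda'^2\ge(1-O(\varepsilon_d))\max\{\ln A,4b\}\ge\Lambda^2/4 .$$

In both cases every arm other than $i$ has gap exactly $d=\Delta$. The claim follows from Lemma 4.8(a), (15) and (17). ∎
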